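\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\npconv}{\xrightarrow[n \rightarrow \infty]{P}}
\newcommand{\ndconv}{\xrightarrow[n \rightarrow \infty]{D}}

\title[A short consistency proof for eigenvalue p-values]{A short consistency proof for eigenvalue p-values \\ in structural equation modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the consistency theorem of Gr{\o}nneberg and Foldnes for p-values computed from a weighted sum of chi squares with estimated weights. The whole theorem is obtained, including the rate, and the test statistic is left arbitrary. The true and the estimated p-value are trapped in a common interval, whose length is bounded by one linear substitution. No derivative is taken, no integral is evaluated, and no inequality between probability metrics is invoked.
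\end{abstract}

\maketitle

\section{Introduction}

Tests of fit in structural equation modeling (SEM) are commonly referred to a weighted sum of chi squares whose weights must be estimated. This paper gives an elementary proof that the resulting error in the p-value is at most proportional to the error in the weights.

For a correctly specified model, and under regularity conditions, the usual fit statistics satisfy
\begin{equation} \label{equ::limit}
T_n \ndconv \sum_{j=1}^d \lambda_j Z_j^2,
\end{equation}
where $Z_1, \ldots, Z_d$ are independent standard normal variables \citep{shapiro,satorra}. Here $d$ is the number of degrees of freedom, and $\lambda = (\lambda_1, \ldots, \lambda_d)'$ holds the non-zero eigenvalues of an unknown population matrix. For $q \in \mathbb{R}$ and $\mu \in \mathbb{R}^d$, write
\[
H(q; \mu) = P\left( \sum_{j=1}^d \mu_j Z_j^2 \leq q \right).
\]
Given an estimator $\hat\lambda$, the oracle p-value and its plug-in approximation are
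\begin{equation} \label{equ::pvalues}
p_n = 1 - H(T_n; \lambda), \qquad \hat p_n = 1 - H(T_n; \hat\lambda).
\end{equation}

Theorem 1 of \citet{gf} states that $\hat p_n - p_n = \|\hat\lambda - \lambda\| O_P(1)$ for every sequence $(T_n)$, provided that $\hat\lambda$ is consistent and all $\lambda_j$ are positive. Our proof rests on a geometric observation. For $q > 0$ and positive weights, $H(q;\mu)$ is the normal probability of an ellipsoid. A small relative change in the weights keeps this ellipsoid between two nearby dilates of the original one. The shell between those dilates has small probability, whatever the value of $q$, because shrinking a set by a factor $a \leq 1$ multiplies its volume by $a^d$ and moves each of its points to where the normal density is at least as high.

Section \ref{section::earlier} reviews the existing routes to the theorem. Section \ref{section::result} states it with an explicit constant and draws the consequences for testing, and Section \ref{section::discussion} compares the arguments. The complete proof is in the appendix, and it uses none of the results reviewed.

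\section{Comparison bounds for weighted sums of chi squares} \label{section::earlier}

Since $T_n$ is unrestricted, the task is to bound $H(q;\mu) - H(q;\lambda)$ linearly in $\|\mu - \lambda\|$ and uniformly in $q$. Weak convergence together with P\'olya's theorem gives the uniformity, but no rate.

\citet{gf} apply the mean value theorem in the weights. They write the density of the sum as a $d$-fold convolution, differentiate under the integral sign, and identify the result as a linear combination of convolutions of gamma densities. The coefficients are then bounded at a random intermediate point. Our references are to this preprint; the methodology is developed further in \citet{fg}.

The theorem also follows from comparison inequalities for normal measures. The shortest such route known to us passes through the total variation distance. For positive $\mu$ and $\lambda$, the upper bound in Theorem 1.1 of \citet{dmr}, applied to diagonal covariance matrices and centered balls, gives
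\begin{equation} \label{equ::tv}
\sup_q |H(q;\mu) - H(q;\lambda)| \leq \frac{3}{2} \left\{ \sum_{j=1}^d \left( \frac{\mu_j}{\lambda_j} - 1 \right)^2 \right\}^{1/2}.
\end{equation}
The proof of that bound combines Pinsker's inequality, the formula for the Kullback-Leibler divergence between two normal laws, and a second-order estimate for the logarithm.

\citet{gnsu} obtain dimension-free bounds, when at least two weights are positive, from estimates for the density of the quadratic form. \citet{ks} instead interpolate between the two covariance matrices and apply Stein's identity to a smoothed indicator. They also bound the probability of a thin shell by comparing a normal law with a rescaled copy of itself. We go in the opposite direction, from the shell to the comparison.

The scaling inequality that we use for the shell is classical. \citet{os} call a random vector $X$ $\alpha$-unimodal if $t^\alpha E f(tX)$ is non-decreasing in $t > 0$ for every bounded, non-negative and measurable $f$. Eq.~\eqref{equ::scaling} below is an instance of this property for the standard normal vector, with $\alpha = d$, and we include its one-line verification. Our contribution is the observation that this inequality and monotonicity in the weights already give the theorem.

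\section{Consistency of the p-value approximation} \label{section::result}

Throughout, $d \geq 1$ is fixed and $\|\cdot\|$ is the Euclidean norm. Another norm would change only the constant. The last sentence of the following statement is Theorem 1 of \citet{gf}. The estimated weights are allowed to be zero or negative, and they may depend on $T_n$ in any way.

\begin{theorem} \label{theorem::main}
Suppose that $\lambda_1, \ldots, \lambda_d > 0$. For any random variables $T_n$ and any random vectors $\hat\lambda = \hat\lambda^{(n)}$ in $\mathbb{R}^d$, the p-values in eq.~\eqref{equ::pvalues} satisfy, at every outcome,
\begin{equation} \label{equ::bound}
|\hat p_n - p_n| \leq d \max_{1 \leq j \leq d} \frac{|\hat\lambda_j - \lambda_j|}{\lambda_j}.
\end{equation}
In particular, if $\hat\lambda \npconv \lambda$, then $\hat p_n - p_n = \|\hat\lambda - \lambda\| O_P(1)$ and $\hat p_n - p_n \npconv 0$.
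\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{section::proof}.
\end{proof}

As in \citet{gf}, it follows that the test has the right level asymptotically.

\begin{corollary}
If all $\lambda_j$ are positive, $\hat\lambda \npconv \lambda$ and eq.~\eqref{equ::limit} holds, then $\hat p_n \ndconv U[0,1]$.
\end{corollary}

\begin{proof}
The level sets of $z \mapsto \sum_j \lambda_j z_j^2$ have Lebesgue measure zero, so $H(\cdot\,;\lambda)$ is continuous. The continuous mapping theorem and the probability integral transform give $p_n \ndconv U[0,1]$. By Theorem \ref{theorem::main} and Slutsky's theorem, $\hat p_n$ has the same limit.
\end{proof}

Eq.~\eqref{equ::bound} does not require consistency, so it also covers the approximations in which groups of estimated eigenvalues are replaced by their averages. For example, the p-value of \citet{sb} uses the overall average $\hat c$ for every weight, and it differs from $p_n$ by at most $d \max_j |\hat c/\lambda_j - 1|$. For nested models that differ by $m$ restrictions, the theorem applies to the difference statistic and its $m$ positive limiting weights, with $m$ in place of $d$.

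\section{Discussion} \label{section::discussion}

The arguments in Section \ref{section::earlier} rely on derivatives along a path of weights, on estimates for the density of the sum, or on an information inequality. The present one needs only that $H$ is monotone in the weights and that the normal density decreases along rays from the origin. It treats all $d$ alike, including $d = 1$, where the chi-square density is unbounded. Since normality enters nowhere else, Theorem \ref{theorem::main} and its proof hold unchanged whenever $(Z_1, \ldots, Z_d)$ has a density that is non-increasing along such rays. The centered multivariate $t$ distributions are examples.

We do not claim a better inequality for large normal models. In terms of the largest relative error in the weights, eq.~\eqref{equ::tv} gives the factor $\frac{3}{2}\sqrt{d}$, which is smaller than our factor $d$ when $d \geq 3$. This has no bearing on the consistency theorem, where $d$ is fixed and the constant is unspecified. Finally, all of these bounds concern the cost of estimating $\lambda$. How close the oracle p-value is to uniform in a finite sample depends on the speed of convergence in eq.~\eqref{equ::limit}, which is a separate question.

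\appendix

\section{Proof of Theorem \ref{theorem::main}} \label{section::proof}

\begin{proof}[Proof of Theorem \ref{theorem::main}]
Fix an outcome, and put $q = T_n$ and $\varepsilon = \max_j |\hat\lambda_j - \lambda_j|/\lambda_j$. Eq.~\eqref{equ::bound} is trivial if $\varepsilon \geq 1$, so let $a = 1 - \varepsilon \in (0,1]$. Since $1 + \varepsilon \leq 1/a$, both $\hat\lambda_j$ and $\lambda_j$ lie between $a\lambda_j$ and $\lambda_j/a$. Increasing a weight cannot increase $H$, so both $H(q;\hat\lambda)$ and $H(q;\lambda)$ lie in the interval
\[
\big[\, H(q;\lambda/a),\ H(q;a\lambda) \,\big].
\]
The standard normal density $\phi$ on $\mathbb{R}^d$ satisfies $\phi(ay) \geq \phi(y)$, so the substitution $z = ay$ gives
\begin{equation} \label{equ::scaling}
H(q;\lambda/a)
= \int\limits_{\sum \lambda_j z_j^2/a \,\leq\, q} \phi(z) \, {\rm d}z
= a^d \int\limits_{\sum a\lambda_j y_j^2 \,\leq\, q} \phi(ay) \, {\rm d}y
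\geq a^d H(q;a\lambda).
\end{equation}
The interval therefore has length at most $1 - a^d = \varepsilon(1 + a + \cdots + a^{d-1}) \leq d\varepsilon$, which proves eq.~\eqref{equ::bound}.

Hence $|\hat p_n - p_n| \leq C\|\hat\lambda - \lambda\|$ with the non-random constant $C = d/\min_j \lambda_j$, and both remaining assertions follow.
\end{proof}

\end{document}
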